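\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of Long-Run Safety for Staggered Integral Online Conformal Prediction with Bounded Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Staggered Integral Online Conformal Prediction (SI-OCP), due to Cherenson and Panagou, supplies a robust predictive controller with a disturbance margin for each prediction horizon. Their main theorem states that horizons are safe with long-run average probability at least $1-\alpha$. We give a short, self-contained proof built on one triangle inequality and one shift of a summation index. It has no case analysis, takes no limits along individual threads, and calls on no earlier coverage theorem. Like the original proof, it needs a recursively feasible robust controller, a Lipschitz residual, bounded scores, and step sizes that neither decay nor fluctuate too quickly. Examples show that the last two conditions cannot be dropped, and that the long-run average must be understood as a lower limit.
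\end{abstract}

\section{Introduction}
A robust controller is only as reliable as the disturbance bound it receives. Online conformal prediction (OCP) tunes such a bound from data, raising a threshold after each miss and lowering it otherwise~\cite{gibbs,abb}. For bounded scores and suitable step sizes, the frequency of misses tends to a chosen level $\alpha$ whatever process generates the data, which has made the method attractive for safe planning~\cite{dixit}. Cherenson and Panagou~\cite{cp} brought it to continuous-time dynamics adaptation. Their algorithm, SI-OCP, scores the integral of the model residual over a horizon of $P$ steps and keeps $P$ thresholds, called threads, that are updated in turn. Their main result~\cite[Theorem~1]{cp} is a long-run safety guarantee. Its proof, the only one we know of, has two main parts.

The first part passes \textbf{from an integral bound to a pointwise bound}. It locates the largest disturbance, projects onto its direction, and treats two cases according to its size. The underlying estimate is a form of Landau's inequality on a bounded interval~\cite{landau,chui}.

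The second part handles the \textbf{delay in the labels}. It extracts $P$ subsequences, applies the coverage theorem of Angelopoulos, Barber, and Bates~\cite[Theorem~1]{abb} to each, and reassembles the $P$ limits. Subsampling is a classical way to treat delay~\cite{weinberger}, and El Halabi and Brandt~\cite{halabi} likewise split and reassemble a lagged conformal recursion with constant step size. Coverage bounds are also known for a different recursion, in which a single threshold receives all the delayed labels~\cite{wanghyndman,wangsimeone}.

In this paper, we show that neither split is needed. The two branches of the SI-OCP margin are the infimum of one expression, and a triangle inequality bounds the disturbance by that expression. The $P$ threads form one recursion with lag $P$, which can be summed as it stands. The tools are not new. The first step is the classical argument for Landau's inequality. Confining the threshold and then telescoping is due to Gibbs and Cand\`es~\cite{gibbs}. Summation by parts against inverse step sizes appears in~\cite{zinkevich} and, for OCP, in~\cite{abb}.

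Our contributions are: 1) a proof of the theorem of~\cite{cp} from first principles, for the bounded scores and the step sizes on which its original proof relies, which also gives a finite-time bound and the extension to non-monotone step sizes outlined in~\cite[Remark~4]{cp}; and 2) examples showing that these conditions, which the printed statement leaves implicit, cannot be omitted.

\section{Problem Formulation}
The setting and the algorithm are those of~\cite{cp}, with the time origin at $t_0=0$.

\subsection{System Dynamics}
The measured state $x(t)\in\R^n$ obeys
\begin{equation}
\dot x=f_{\rm nom}(x,u,\hat\theta)+d(t), \label{eq:dyn}
\end{equation}
where $f_{\rm nom}$ is a known model, $u$ is the input, $\hat\theta$ is a parameter estimate, and $d$ is the unknown residual along the trajectory. The law that adapts $\hat\theta$ plays no role below. Probabilities refer to an arbitrary disturbance distribution $\Dcal$. Inputs are chosen at the times $t_k=k\Delta t$ and held in between. The prediction horizon has length $T_p=P\Delta t$ for an integer $P\ge1$, and we write $W_k=[t_k,t_k+T_p]$.

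\subsection{Online Conformal Prediction}
Once the horizon $W_k$ has elapsed, it receives the score
\begin{equation}
S_{k+P}=\sup_{I\subset W_k}\Big\|\int_I d(s)\,\mathrm ds\Big\|, \label{eq:score}
\end{equation}
where $I$ ranges over intervals. By~\eqref{eq:dyn}, this can be computed without measuring $\dot x$.

Fix $\alpha\in(0,1)$ and step sizes $\eta_k>0$, which may depend on the data. SI-OCP keeps thresholds $q_k^{(0)},\dots,q_k^{(P-1)}$, all equal to $q_0\ge0$ for $k\le P$. At step $k\ge P$, only thread $j=k\bmod P$ changes:
\begin{equation}
q_{k+1}^{(j)}=q_k^{(j)}+\eta_k\big(\mathds 1(S_k>q_k^{(j)})-\alpha\big). \label{eq:update}
\end{equation}
With $q=q_{k+1}^{(j)}$, the margin issued for $W_k$ is
\begin{equation}
\overline d_k=\begin{cases}
\sqrt{2L_dq} & \text{if } 0\le q<\frac12L_dT_p^2,\\[2pt]
q/T_p+\frac12L_dT_p & \text{if } q\ge\frac12L_dT_p^2,
\end{cases} \label{eq:margin}
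\end{equation}
where $L_d$ is the constant of Assumption~\ref{ass:lip}. For $k<P$, a fixed initial margin is used. The update~\eqref{eq:update} can make $q$ negative, in which case we set $\overline d_k=0$. The proof does not depend on this convention.

\subsection{Safety-Critical Controller}
Given a safe set $\Scal$, we call $W_k$ \emph{safe} if the closed-loop state satisfies $x(\tau)\in\Scal$ for all $\tau\in W_k$.

\begin{definition}[Robust Predictive Controller]\label{def:ctrl}
A controller $u(t_k)=\pi_{\rm r}(x(t_k),\hat\theta(t_k),\overline d_k)$ is robust and predictive if, whenever it is feasible at $t_k$,
\begin{equation}
\sup_{t\in W_k}\|d(t)\|\le\overline d_k\quad\Longrightarrow\quad W_k\text{ is safe}. \label{eq:robust}
\end{equation}
\end{definition}

\begin{assumption}[Recursive Feasibility]\label{ass:feas}
The robust predictive controller $\pi_{\rm r}$ is feasible at every $t_k$, $k\ge1$, for the margins that SI-OCP generates.
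\end{assumption}

These are Definition~2 and Assumption~1 of~\cite{cp}, in the form in which the proof there uses them. In particular, \eqref{eq:robust} concerns the realized trajectory, including the state $x(t_k)$.

\begin{assumption}[Lipschitz Residual]\label{ass:lip}
There is $L_d>0$ with $\|d(t)-d(s)\|\le L_d|t-s|$ for all $s,t$.
\end{assumption}

\subsection{Problem Statement}
The proof in~\cite{cp} inherits two more conditions from the coverage theorem that it cites. The first is stated in~\cite[Section~II-C]{cp}.

\begin{assumption}[Bounded Scores]\label{ass:score}
There is a finite $B\ge q_0$ with $S_k\le B$ for all $k\ge P$.
\end{assumption}

The second is that the step sizes make the coverage error vanish. Put $w_k=1/\eta_{k+P}$ for $k\ge1$ and $w_k=0$ for $k\le0$. With $a_+=\max\{a,0\}$, define
\begin{equation*}
H_K=\max_{k\le K+P}\eta_k,\qquad V_K=\sum_{k=1}^K(w_k-w_{k-P})_+ .
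\end{equation*}

\begin{assumption}[Step Sizes]\label{ass:step}
Almost surely, $(B+H_K)V_K/K\to0$.
\end{assumption}

\begin{remark}\label{rem:steps}
Assumption~\ref{ass:step} holds whenever the error bounds used in~\cite{cp} vanish. If the step sizes are non-increasing within each thread, then $H_K$ is bounded and $V_K=\sum_{k=K+1}^{K+P}\eta_k^{-1}$ for $K\ge P$. The assumption then reads $k\eta_k\to\infty$, which allows constant steps. For general step sizes, the bound in~\cite[Remark~4]{cp} is $(B+\max_{k\le K}\eta_k)D_K/K$, where $D_K=\eta_1^{-1}+\sum_{k=2}^K|\eta_k^{-1}-\eta_{k-1}^{-1}|$. By the triangle inequality, each residue class modulo $P$ contributes at most $D_{K+P}$ to $V_K$. Hence $V_K\le PD_{K+P}$, and this regime is covered too.
\end{remark}

\begin{problem}\label{prob}
Under Assumptions~\ref{ass:feas}--\ref{ass:step}, show directly from \eqref{eq:score}--\eqref{eq:robust} that horizons are safe with long-run average probability at least $1-\alpha$.
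\end{problem}

\section{Long-Run Safety of Staggered Integral Online Conformal Prediction}
We solve Problem~\ref{prob} by labeling each threshold with the horizon that it protects. An unsafe horizon forces the threshold upward, and the threshold has only a bounded amount of room in which to rise.

\begin{theorem}\label{thm}
Let Assumptions~\ref{ass:feas}--\ref{ass:score} hold. On every realization and for every $K\ge1$, the number $N_K$ of unsafe horizons among $W_1,\dots,W_K$ satisfies
\begin{equation}
N_K\le\alpha K+P-1+(B+H_K)V_K. \label{eq:finite}
\end{equation}
If Assumption~\ref{ass:step} also holds, then
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Pr_\Dcal\big(x(\tau)\in\Scal,\ \forall\tau\in W_k\big)\ge1-\alpha. \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
For $k\ge0$, let $r_k=q_{k+1}^{(k\bmod P)}$ be the threshold for $W_k$, and let $e_k=\mathds 1(S_{k+P}>r_k)$. A thread is idle between its turns, so \eqref{eq:update} reads
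\begin{equation}
r_{k+P}=r_k+\eta_{k+P}(e_k-\alpha), \label{eq:lag}
\end{equation}
with $r_0=\dots=r_{P-1}=q_0$.

Suppose that $k\ge P$ and $e_k=0$. Given $t\in W_k$ and $0<h\le T_p$, take an interval $I\subset W_k$ of length $h$ containing $t$. Then
\begin{align}
\|d(t)\|&\le\frac1h\Big\|\int_I d(s)\,\mathrm ds\Big\|+\frac1h\int_I L_d|t-s|\,\mathrm ds\nonumber\\
&\le\frac{r_k}{h}+\frac{L_dh}{2}. \label{eq:avg}
\end{align}
The infimum of the right side over $h$ is the margin~\eqref{eq:margin}, reached as $h\to\min\{T_p,\sqrt{2r_k/L_d}\}$. So $W_k$ is safe by~\eqref{eq:robust}. It follows that $N_K\le P-1+\sum_{k=1}^Ke_k$.

Now fix $K$ and write $H=H_K$. Since the scores lie in $[0,B]$, the recursion~\eqref{eq:lag} moves up only from $r_k<B$ and down only from $r_k\ge0$. By induction, $-\alpha H\le r_k\le B+(1-\alpha)H$ for $k\le K+P$. The remaining room $y_k=B+(1-\alpha)H-r_k$ thus lies in $[0,B+H]$. By~\eqref{eq:lag},
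\begin{align}
\sum_{k=1}^K(e_k-\alpha)&=\sum_{k=1}^Kw_k(y_k-y_{k+P})\nonumber\\
&\le\sum_{k=1}^K(w_k-w_{k-P})\,y_k\le(B+H)V_K, \label{eq:shift}
\end{align}
where the first inequality shifts the index in $\sum_kw_ky_{k+P}$ and discards the nonnegative terms with $k+P>K$. This proves~\eqref{eq:finite}.

Under Assumption~\ref{ass:step}, \eqref{eq:finite} gives $\liminf_K(1-N_K/K)\ge1-\alpha$ almost surely. The average in~\eqref{eq:main} is the expectation of $1-N_K/K\ge0$, so Fatou's lemma gives~\eqref{eq:main}.
\end{proof}

\begin{remark}
For a constant step size $\eta$, \eqref{eq:finite} gives $N_K\le\alpha K+P(2+B/\eta)$ at all times. The proof also applies if the thresholds are clipped at zero after each update: their range does not grow, and the equality in~\eqref{eq:shift} becomes ``$\le$''.
\end{remark}

\section{Examples}
The statement of~\cite[Theorem~1]{cp} writes $\lim$ in~\eqref{eq:main} and lists only Assumptions~\ref{ass:feas} and~\ref{ass:lip}, together with $\eta_k>0$. The examples below account for the three ways in which Theorem~\ref{thm} is worded differently. The proof does not rely on them. They are deterministic, with $P=\Delta t=T_p=1$.

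\subsubsection{Setup and System Dynamics}
Take $\dot x=u+d$, $x(0)=0$, $\Scal=[-R,R]$, and $\pi_{\rm r}=-x$. If $|x(k)|\le R$ and $|d|\le R$ on $W_k$, then
\begin{equation*}
|x(k+s)|\le(1-s)|x(k)|+sR\le R,\qquad 0\le s\le1.
\end{equation*}
The controller is therefore feasible from $\Scal$ for every margin up to $R$. Given $a_k\in[0,2R]$, let $d(t)=\pi a_k\sin(2\pi t)$ on $W_k$, so that Assumption~\ref{ass:lip} holds with $L_d=40R$. On $W_k$ we get $u=0$ and $x(t)=a_k\sin^2(\pi t)$. Thus $S_{k+1}=a_k$, the scores are bounded, and $W_k$ is safe exactly when $a_k\le R$. By~\eqref{eq:margin}, Assumption~\ref{ass:feas} holds if $r_k\le R/80$ for all $k$.

\subsubsection{The Limit Need Not Exist}
Let $\eta_k=q_0=\eta$ and $R=160\eta$. Set $a_k=\eta$ when $r_k\ge\eta$, and choose $a_k\in\{\eta,2R\}$ freely when $r_k<\eta$. Both choices are misses, so they produce the same thresholds. These stay in $(0,2\eta)$, and all four assumptions hold. Summing~\eqref{eq:lag} shows that the free times have density $\alpha$. If we always choose $2R$, the fraction of safe horizons tends to $1-\alpha$, so \eqref{eq:main} is sharp. If we alternate the two choices on the blocks $m!\le k<(m+1)!$, this fraction has lower limit $1-\alpha$ and upper limit $1$.

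\subsubsection{Step Sizes That Decay Too Quickly}
Let $(\eta_k)$ be any positive non-increasing sequence with $k\eta_k\not\to\infty$. Then, for some $c$, we have $\eta_k\le c/k$ infinitely often. Let $\rho=\sum_k\eta_k$ if this sum is finite, and $\rho=\eta_1$ otherwise. Fix an integer $M>1/(1-\alpha)$, and take $q_0=0$ and $R=80(\rho+Mc)$. Keep $a_k=0$ until a time $k\ge1$ at which $\eta_k\le c/k$ and $r_k\le\rho$. Then apply a burst, $a_i=2R$ for $k\le i<Mk$, and repeat.

A burst raises the threshold by at most $Mc$. Between bursts, the threshold rises only from negative values, and so to at most $\eta_1\le\rho$. Hence $r_k\le R/80$ throughout, and Assumptions~\ref{ass:feas}--\ref{ass:score} hold. Moreover, every wait ends. If the steps are summable, then $r_k\le\rho$ always. If not, zero scores eventually bring $r_k$ below $\eta_1$ and keep it there. At the end of each burst, the fraction of safe horizons is at most $1/M<1-\alpha$, so \eqref{eq:main} fails. In view of Remark~\ref{rem:steps}, Assumption~\ref{ass:step} is exactly the condition needed for deterministic non-increasing step sizes and $P=1$.

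\subsubsection{Unbounded Scores}
Here we use a different system: $\dot x_1=u+d_1$ and $\dot x_2=1+d_2$, with $x(0)=0$ and $\Scal=\{x_1\ge0\}$. The controller $\pi_{\rm r}=\max\{x_2+\frac12,\overline d_k\}$ is feasible from $\Scal$ for every margin. Let $d_1(t)=-t-\pi\sin(2\pi t)$, $d_2=0$, $L_d=21$, $q_0=0$, and $\eta_k=1/21$. Then $r_k\le k/21$. Taking $h=1/21$ in the infimum that gives the margin yields $\overline d_k\le k+\frac12$. Therefore $u=k+\frac12$ on $[k,k+1)$, which we also prescribe for $k=0$, and
\begin{equation*}
x_1(k+s)=\tfrac12s(1-s)-\sin^2(\pi s),\qquad0\le s\le1.
\end{equation*}
The state is in $\Scal$ at every sampling time but outside it at $s=\frac12$. Assumptions~\ref{ass:feas} and~\ref{ass:lip} hold and the step size is constant, yet no horizon is safe.

\section{Conclusion}
Under Assumptions~\ref{ass:feas}--\ref{ass:step}, the long-run safety of SI-OCP follows from two displayed estimates. Inequality~\eqref{eq:avg} shows that, after the initial steps, every unsafe horizon is a conformal miss. Inequality~\eqref{eq:shift} counts the misses of all threads at once. As in~\cite{cp}, recursive feasibility is assumed even after a miss. A natural next step is to replace this assumption by a bound on the time that the controller needs to return to the safe set.

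\begin{thebibliography}{11}
\bibitem{gibbs} I.~Gibbs and E.~Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{Advances in Neural Information Processing Systems}, 2021.
\bibitem{abb} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates, ``Online conformal prediction with decaying step sizes,'' in \emph{Int. Conf. on Machine Learning}, 2024, arXiv:2402.01139.
\bibitem{dixit} A.~Dixit, L.~Lindemann, S.~X. Wei, M.~Cleaveland, G.~J. Pappas, and J.~W. Burdick, ``Adaptive conformal prediction for motion planning among dynamic agents,'' in \emph{Learning for Dynamics and Control}, 2023.
\bibitem{cp} D.~M. Cherenson and D.~Panagou, ``Staggered integral online conformal prediction for safe dynamics adaptation with multi-step coverage guarantees,'' arXiv:2604.06058, 2026.
\bibitem{landau} E.~Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, vol.~13, pp.~43--49, 1913.
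\bibitem{chui} C.~K. Chui and P.~W. Smith, ``A note on Landau's problem for bounded intervals,'' \emph{Amer. Math. Monthly}, vol.~82, pp.~927--929, 1975.
\bibitem{weinberger} M.~J. Weinberger and E.~Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~7, 2002.
\bibitem{halabi} L.~El Halabi and A.~Brandt, ``Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic,'' arXiv:2609.07251, 2026.
\bibitem{wanghyndman} X.~Wang and R.~J. Hyndman, ``Online conformal inference for multi-step time series forecasting,'' arXiv:2410.13115, 2024, revised 2026.
\bibitem{wangsimeone} B.~Wang and O.~Simeone, ``Capacity-constrained delayed feedback for online conformal risk control,'' arXiv:2611.17059, 2026.
\bibitem{zinkevich} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Int. Conf. on Machine Learning}, 2003.
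\end{thebibliography}
\end{document}
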